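# Low Information Projections from Nearest Neighbours: Locality Preserving Projections and the Density Information Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmeyr (2026) connected a local covariance matrix, built from pairs of nearest neighbours, with the Density Information Matrix (DIM). We ask whether the closely related Locality Preserving Projections (LPP) also estimate an information matrix. For whitened data in dimension $p>4$ they do, but with a sign which depends on how the neighbour graph is made symmetric. The standard $k$-nearest neighbour graph gives the wrong sign, and the mutual graph gives the right one. As a consequence, for well separated Gaussian clusters of equal weight, standard LPP converges to the pure noise subspace and ranks every cluster direction last, while LPP on the mutual graph ranks those directions first. This holds for every $k$ from $1$ to $n^{1-\varepsilon}$. We also show that a weighted mutual graph estimates the DIM itself, up to adding a multiple of the identity.

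## 1 Introduction

Many linear dimension reduction methods regard a direction as interesting if, along it, neighbouring points are close relative to the overall spread of the data. The idea goes back at least to Art et al. (1982), and its best known form is Locality Preserving Projections (He and Niyogi, 2003, LPP). Hofmeyr (2026) gave one such method an information theoretic meaning. He measured local covariance by the difference between the $k$-th and $(k+1)$-th neighbours of each point, and linked a weighted average of these to the Density Information Matrix (DIM). LPP appears in that work as a similarly motivated competitor.

In this paper we ask whether LPP also finds high information projections. For centred points $x_1,\dots,x_n\in\mathbb R^p$, let $N_{ij}$ be the indicator that $x_j$ is among the $k$ nearest neighbours of $x_i$. The three usual symmetric weights are

$$
W^{\cup}_{ij}=\max(N_{ij},N_{ji}),\qquad W^{a}_{ij}=\tfrac12(N_{ij}+N_{ji}),\qquad W^{\cap}_{ij}=\min(N_{ij},N_{ji}).
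$$

We call these the *union*, *averaged* and *mutual* graphs. The union graph is the one used by He and Niyogi. For any of them, put

$$
\mathbf L=\frac1{2nk}\sum_{i\ne j}W_{ij}(x_i-x_j)(x_i-x_j)',\qquad 
\mathbf D=\frac1{nk}\sum_{i\ne j}W_{ij}x_ix_i',\qquad 
\mathbf R=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}.
$$

The LPP directions are $\mathbf D^{-1/2}$ times the eigenvectors of $\mathbf R$, in *increasing* order of eigenvalue.

For whitened data $\mathbf R$ is a multiple of the identity to first order, so the projection is decided by the next term. We find that term. Unless $k$ is very large it contains a DIM. For the union and averaged graphs its sign makes neighbours *further* apart in the informative directions, so that LPP avoids them.

The difference between the graphs has a simple intuitive explanation. If $y$ is a neighbour of $x$ but not conversely, then $y$ tends to lie in the denser region. One-way edges therefore tend to follow the gradient of the density. The union graph keeps these edges, which inflates the local covariance along the gradient. The mutual graph deletes them.

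Section 2 gives background and discusses earlier work. Section 3 states and proves the expansions of $\mathbf R$, and Section 4 treats some practical variants. Section 5 gives the consequences for clustering, and Section 6 concludes.

## 2 Information Matrices and Neighbour Graphs

For a density $f$ with score $s=\nabla\log f$, the DIM is $I(f)=\int f\,ss'$. If $f$ has identity covariance then $I(f)\succcurlyeq\mathbf I$, with equality along independent Gaussian components. Its leading eigenvectors are therefore used to find non-Gaussian structure (Hui and Lindsay, 2010; Lindsay and Yao, 2012). We will meet the family

$$
\mathbf J_\theta=\int f^{1-\theta}ss',\qquad 0\le\theta<1 .
$$

Here $\mathbf J_0=I(f)$, and $\mathbf J_\theta$ is a positive multiple of the DIM of the density proportional to $f^{1-\theta}$.

The closest earlier results on LPP and its graphs are of first order. He et al. (2005) describe LPP through the smallest eigenvectors of a local covariance matrix. Ting et al. (2010) identify the limit of the union graph Laplacian, whose quadratic form is $\int\|\nabla\phi\|^2f^{1-2/p}$. This form takes the same value on all linear functions of unit slope, so it cannot say which of them LPP selects. Maier et al. (2013) find that the limits of graph cuts are the same for the directed, union and mutual graphs. The graphs are known to differ in their connectivity (Maier et al., 2009), and Alamgir and von Luxburg (2012) found an undesirable limit for shortest paths in unweighted neighbour graphs. We know of no earlier second order analysis of LPP, or of the reversal described here.

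Our calculation combines two familiar devices. One is the Taylor expansion of ball probabilities, as in Berrett et al. (2019) and Hofmeyr (2026). The other is the division of two overlapping balls into three regions, used for mutual neighbour probabilities by Schilling (1986).

## 3 $\mathbf R$ as an Estimator of an Information Matrix

Let $X_1,X_2,\dots$ be i.i.d. with density $f$. The graph and the matrices are computed from the whitened sample $\hat\Sigma^{-1/2}(X_i-\bar X)$, $i\le n$. An invertible affine map of the data changes this sample only by an orthogonal transformation, so we assume that $f$ has mean zero and covariance $\mathbf I$.

Let $v_0$ be the volume of the unit ball $B_1(0)$, and put

$$
m=n/k,\qquad h=(v_0m)^{-1/p},\qquad c_f=\int f^{1-2/p},\qquad \mathbf K=\int xx'\,\|s(x)\|^2f(x)^{1-2/p}dx .
$$

The letters $c,C$ denote positive constants which do not depend on $n$ or $k$, and $c_n$ denotes a positive deterministic scalar.

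**Theorem 1.** *Let $p>4$, and suppose that*

- *C1: $f>0$, $\log f\in C^3$, and the first three derivatives of $\log f$ grow at most polynomially.*
- *C2: $f(x)\le Ce^{-c\|x\|}$.*

*If $1\le k=n^{o(1)}$, then*

$$
\mathbf R=c_n\left\{\mathbf I+h^2\left(\alpha\,\mathbf J_{4/p}-\beta\,\mathbf K\right)+O_P(h^2n^{-c})\right\},
$$

*where $\alpha$ and $\beta$ depend on $n$ only through $k$, are at most $n^{o(1)}$ in size, and satisfy*

| Graph | $\alpha$ | $\beta$ |
|---|---|---|
| union | $\ge c$ | $>0$ |
| averaged | $\ge c$ | $=0$ |
| mutual | $\le -c$ | $<0$ |

This covers fixed $k$, as well as the choice $k=\lfloor\log n\rfloor$ made for LPP by Hofmeyr (2026).

For larger $k$ we need more notation. Let $V_0$ be the fraction of a unit ball covered by another whose centre is at distance one, and let $V_1=1-V_0$. With $\xi_0\sim N(0,V_1/2)$, define

$$
G(x)=E|x+\xi_0|-E|\xi_0|,\qquad g_\omega(x)=\frac{G(\omega x)}{G(\omega)},\qquad g_0(x)=x^2,\qquad g_\infty(x)=|x| .
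$$

On $[0,\infty)$ the derivative $G'$ is increasing and concave, with $G'(0)=0$. Hence $g_\omega(x)$ lies between $|x|$ and $x^2$. It is also continuous in $\omega\in[0,\infty]$, locally uniformly in $x$. Writing $E_u$ for the average over unit vectors $u$, set

$$
\mathbf A[g]=\frac p{c_f}\int f^{1-2/p}E_u\!\left[uu'g(f^{-1/p}s'u)\right]dx,\qquad 
\mathbf B[g]=\int f\,xx'\,E_u\!\left[g(f^{-1/p}s'u)\right]dx .
$$

**Theorem 2.** *Let $p>4$, assume C1 and C2, and let $n^\varepsilon\le k\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Put $\omega=\sqrt k\,h/2$ and $\zeta=G(\omega)/\sqrt k\asymp\min(\sqrt k\,h^2,h)$. Then*

$$
\mathbf R=c_n\left\{\mathbf I\pm\zeta\left(\mathbf A[g_\omega]-\mathbf B[g_\omega]\right)+o_P(\zeta)\right\},
$$

*with the plus sign for the union graph and the minus sign for the mutual graph.*

To compare the theorems, recall that for symmetric $\mathbf J$,

$$
E_u[uu'(u'\mathbf Ju)]=\frac{2\mathbf J+\operatorname{tr}(\mathbf J)\mathbf I}{p(p+2)}. \tag{1}
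$$

Thus $\mathbf A[g_0]$ is a positive multiple of $\mathbf J_{4/p}$ plus a multiple of $\mathbf I$, and $\mathbf B[g_0]=\mathbf K/p$. The information matrix therefore persists while $k\ll n^{2/(p+2)}$. Beyond that scale the squared score is replaced by its absolute value.

**Assumptions.** C1 and C2 hold for the Gaussian mixtures of Section 5, and for any Gaussian smoothing of a compactly supported law. The condition $p>4$ is already needed for $\mathbf J_{4/p}$ to be finite when $f$ is Gaussian.

We now prove both theorems. We write $\tilde O(a)$ for a quantity bounded by $n^{o(1)}a$, uniformly in the variables concerned, and $\tilde O_P$ for its stochastic counterpart.

### 3.1 The Edge Probability for a Fixed Pair

Put $\rho(w)=hf(w)^{-1/p}$, $\ell=\log n$, $\eta=1/20$ and $\Omega=\{w:mf(w)\ge m^\eta\}$. Write a pair of points as

$$
x=w-\tfrac r2u,\qquad y=w+\tfrac r2u,\qquad \|u\|=1,\qquad t=(r/\rho(w))^p .
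$$

Call the pair *regular* if $w\in\Omega$ and $r\le\ell\rho(w)$. On $\Omega$ we have $\|w\|=O(\log n)$ and $\rho=O(m^{-\eta/p})$. By C1, for $w\in\Omega$ and $\|z\|\le3\ell\rho$,

$$
f(w+z)/f(w)=1+s'z+\tfrac12z'Hz+\tilde O(\rho^3)=1+o(1), \tag{2}
$$

where $\rho$, $s$ and $H=\nabla^2f/f$ are evaluated at $w$. For a regular pair this gives

$$
f(x)f(y)/f(w)^2=1+\tfrac{r^2}4\left(u'Hu-(s'u)^2\right)+\tilde O(\rho^3). \tag{3}
$$

Consider for now the sample before whitening, and condition on $X_1=x$ and $X_2=y$. Let $E_0=B_1(-u/2)\cap B_1(u/2)$ and $E_\pm=B_1(\pm u/2)\setminus E_0$. The weight $W_{12}$ is determined by the numbers of other points in the three regions $w+rE_j$. Denote the probabilities of these regions by $k\nu_j/n$.

Under the measure $dz/v_0$, the set $E_0$ has mass $V_0$ and first moment zero. The sets $E_\pm$ have mass $V_1$ and first moments $\pm u/2$. By symmetry, half their second moment matrices are $a_0uu'+b_0\mathbf I$ and $a_1uu'+b_1\mathbf I$ respectively. Since $E_0\cup E_+$ is a ball centred at $u/2$,

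$$
a_0+a_1=\tfrac18,\qquad b_0+b_1=\tfrac1{2(p+2)} .
$$

Taking traces shows that $d_j:=a_j/p+b_j>0$. With $q_j=a_ju'Hu+b_j\operatorname{tr}H$, integrating (2) gives

$$
\nu_0=t\left(V_0+r^2q_0+\tilde O(\rho^3)\right),\qquad 
\nu_\pm=t\left(V_1\pm\tfrac r2s'u+r^2q_1+\tilde O(\rho^3)\right). \tag{4}
$$

Let $\Pi_0,\Pi_-,\Pi_+$ be independent Poisson variables with means $k\nu_0,k\nu_-,k\nu_+$. Let $\psi(\nu)$ be the expectation of the maximum, mean or minimum, according to the graph, of

$$
1\{\Pi_0+\Pi_-<k\}\quad\text{and}\quad 1\{\Pi_0+\Pi_+<k\}.
$$

The total variation distance between $\mathrm{Bin}(N,\pi)$ and $\mathrm{Poisson}(N\pi)$ is at most $\pi$ (Barbour and Hall, 1984), and replacing $N=n-2$ by $n$ costs at most $2\pi$ more. Applying this to the total count in the three regions gives

$$
E[W_{12}\mid X_1=x,X_2=y]=\psi(\nu)+\tilde O(1/m). \tag{5}
$$

### 3.2 Averaging Over the Edges

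We study the three statistics

$$
T_\gamma=\frac1{nk}\sum_{i\ne j}W_{ij}\,r^\gamma\Theta,\qquad 
\Theta=\begin{cases}uu',&\gamma=\pm2,\\ ww',&\gamma=0,\end{cases}
$$

where $r,u,w$ refer to the pair $(i,j)$. Then $\mathbf L=T_2/2$ and $\mathbf D=T_0+T_2/4$, while $T_{-2}$ is used in Section 4. Let $\bar T_\gamma$ be the expectation of the same sum, computed before whitening and restricted to regular pairs. The next lemma is proved in the appendix.

**Lemma 1.** *Under C1 and C2, with $p>4$ and $1\le k\le n^{1-\varepsilon}$, we have $T_\gamma=\bar T_\gamma+\tilde O_P(h^\gamma m^{-1/2})$.*

Because $p>4$, this error is $O_P(h^{\gamma+2}n^{-c})$.

The measure $mf(w)\,dx\,dy$ equals $dw\,dt$ times the uniform law of $u$. So by (5),

$$
\bar T_\gamma=\int_\Omega f\rho^\gamma E_u\left[\Theta\int_0^{\ell^p}t^{\gamma/p}\,\frac{f(x)f(y)}{f(w)^2}\,\psi(\nu)\,dt\right]dw+\tilde O(h^\gamma/m). \tag{6}
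$$

After expanding the integrand we will remove both truncations. For $-2\le a\le4$, splitting the integral at $\|w\|=C\log n$ gives

$$
\int_{\Omega^c}f\rho^a(1+\|w\|)^Cdw=\frac Cm\int_{\Omega^c}(mf)^{1-a/p}(1+\|w\|)^Cdw=O(m^{-9/10})=O(h^4n^{-c}). \tag{7}
$$

For the truncation in $t$, let $P(t)=\Pr(\mathrm{Poisson}(kt)<k)$ and $V=(V_0,V_1,V_1)$. Each derivative of $\psi$ of order $j$ is $k^j$ times an expected finite difference. It is therefore $O(k^j)$ everywhere and $O(k^jP(t))$ at $tV$. Since $P(t)\le e^{-kt/8}$ for $t\ge2$, the range $t>\ell^p$ is negligible. Markov's inequality also gives $\psi(tV)\ge1-2t$, so

$$
M(\theta):=\int_0^\infty t^\theta\psi(tV)\,dt\in[c,C]\qquad(0\le\theta<1).
$$

Now let $k=n^{o(1)}$. Below, $\psi$ and its derivatives

$$
\psi_0=\partial_0\psi,\qquad\psi_1=\partial_+\psi=\partial_-\psi,\qquad\psi_2=(\partial_+-\partial_-)^2\psi
$$

are evaluated at $tV$ unless an argument is shown. In the Taylor expansion based on (3) and (4), the terms linear in $r$ cancel. This leaves $f(x)f(y)\psi(\nu)/f(w)^2=\psi+r^2Q+\tilde O(\rho^3)$, where

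$$
Q=\tfrac14\psi\left(u'Hu-(s'u)^2\right)+t(q_0\psi_0+2q_1\psi_1)+\tfrac18t^2\psi_2(s'u)^2 .
$$

On $\Omega$ the remainder is $O(\rho^2n^{-c})$. With $\theta=(\gamma+2)/p$, Lemma 1, (6) and (7) therefore give

$$
T_\gamma=h^\gamma M(\gamma/p)\int f^{1-\gamma/p}E_u[\Theta]\,dw+h^{\gamma+2}\left\{\int f^{1-\theta}\!\int_0^\infty t^\theta E_u[\Theta Q]\,dt\,dw+O_P(n^{-c})\right\}.
$$

We eliminate $H$ with the identity

$$
f^{1-\theta}H=\theta f^{1-\theta}ss'+\frac{\nabla^2(f^{1-\theta})}{1-\theta}.
$$

By C1 and C2 we may integrate by parts. The last term then integrates to zero, and its trace integrates against $ww'$ to a multiple of $\mathbf I$. Using (1), we obtain

$$
T_\gamma=h^\gamma\left(\frac{M(\gamma/p)}p\int f^{1-\gamma/p}+\tilde O(h^2)\right)\mathbf I+h^{\gamma+2}\left\{\frac{2\kappa(\theta)}{p(p+2)}\mathbf J_\theta+O_P(n^{-c})\right\},\quad\gamma=\pm2, \tag{8}
$$

$$
T_0=\left(M(0)+\tilde O(h^2)\right)\mathbf I+h^2\left\{\lambda\mathbf K+O_P(n^{-c})\right\}. \tag{9}
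$$

The coefficients of $\mathbf I$ are deterministic scalars, and

$$
\kappa(\theta)=\int_0^\infty t^\theta\left\{-\frac{1-\theta}4\psi+\theta t(a_0\psi_0+2a_1\psi_1)+\frac{t^2}8\psi_2\right\}dt,
$$

$$
\lambda=\int_0^\infty t^{2/p}\left\{-\frac{1-2/p}{4p}\psi+\frac{2t}p(d_0\psi_0+2d_1\psi_1)+\frac{t^2}{8p}\psi_2\right\}dt .
$$

Both are $\tilde O(1)$. Substituting (8) and (9) into $\mathbf R$ gives the expansion in Theorem 1, with

$$
\alpha=\frac{2\kappa(4/p)}{(p+2)M(2/p)c_f},\qquad\beta=\frac\lambda{M(0)} .
$$

### 3.3 Determining the Signs

*The averaged graph.* Here $\psi=P$, $\psi_0=2\psi_1=P'$ and $\psi_2=P''$. Integration by parts gives

$$
\kappa^a(\theta)=M^a(\theta)\left\{-\frac{1-\theta}4-\frac{\theta(\theta+1)}8+\frac{(\theta+1)(\theta+2)}8\right\}=\frac\theta2M^a(\theta).
$$

Similarly, with $\theta=2/p$,

$$
\lambda^a=\frac{\kappa^a(\theta)}p-\frac{\theta(\theta+1)}{2(p+2)}M^a(\theta)=0 .
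$$

*The mutual graph.* We show that every term in $\kappa$ and $\lambda$ is non-positive. Let $F_j(\nu)=\Pr(\mathrm{Poisson}(k\nu)\le j)$. This is the survival function of a gamma law with shape $j+1\ge1$, so it is log-concave. Conditioning on $\Pi_0$ gives

$$
\psi(\nu)=\sum_{j=0}^{k-1}\Pr(\Pi_0=k-1-j)\,F_j(\nu_-)F_j(\nu_+).
$$

By log-concavity,

$$
\chi(t,\delta):=\psi\left(tV_0,\,t(V_1-\delta),\,t(V_1+\delta)\right)\ \text{ is even in }\delta\text{ and non-increasing in }|\delta|. \tag{10}
$$

In particular $\psi_2\le0$. Next, with $U_\pm=\Pi_0+\Pi_\pm$,

$$
\psi_0=-k\Pr\left(\max(U_-,U_+)=k-1\right),\qquad\psi_1=-k\Pr\left(U_+=k-1,\ U_-\le k-1\right),
$$

so $2\psi_1\le\psi_0\le0$.

Finally $a_0\le0$. To see this, take $u$ along the first axis. Then $E_0=\{\|z\|^2+|z_1|\le3/4\}$, and $a_0$ has the sign of $\int_{E_0}(z_1^2-z_2^2)\,dz$. Exchanging $z_1$ and $z_2$ maps the part of $E_0$ where $|z_1|>|z_2|$ into $E_0$, so this integral is non-positive. Hence

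$$
a_0\psi_0+2a_1\psi_1=a_0(\psi_0-2\psi_1)+\psi_1/4\le0 .
$$

It follows that $\kappa^\cap(\theta)\le-(1-\theta)M^\cap(\theta)/4$ and $\lambda^\cap<0$.

*The union graph.* Since $W^\cup=2W^a-W^\cap$, we have $\kappa^\cup=2\kappa^a-\kappa^\cap$ and $\lambda^\cup=-\lambda^\cap$. This completes the proof of Theorem 1. ∎

### 3.4 Large Neighbourhoods

Let $n^\varepsilon\le k\le n^{1-\varepsilon}$ and $\gamma\in\{0,2\}$. We now use monotonicity in place of a Taylor expansion of $\psi$. Define $\chi$ for each graph as in (10), and put $\delta=\rho s'u/2$.

By (4), $\nu$ agrees with the argument of $\psi$ in $\chi(t,t^{1/p}\delta)$ up to a factor $1+\tilde O(\rho^2)$ in each coordinate. As $\psi$ is non-increasing in each coordinate, $\psi(\nu)$ lies between the values of $\chi(\tilde t,\tilde t^{1/p}\delta)$ at $\tilde t=t(1\pm\epsilon)$, for some $\epsilon=\tilde O(\rho^2)$ not depending on $t$. After rescaling $t$ and using (3), the inner integral in (6) becomes

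$$
\int_0^{\ell^p}t^{\gamma/p}\chi(t,t^{1/p}\delta)\,dt+\tilde O(\rho^2). \tag{11}
$$

For the averaged graph, $\chi(t,t^{1/p}\delta)$ is the mean of the two values $P(t(1\pm t^{1/p}\delta))$. Take their arguments as new variables of integration. The terms linear in $\delta$ cancel, so (11) equals $M^a(\gamma/p)+\tilde O(\rho^2)$.

For the mutual graph, put $\Gamma(t,\delta)=\chi(t,0)-\chi(t,\delta)$. The following is proved in the appendix.

**Lemma 2.** *As $k\to\infty$ and $\delta\to0$, at any relative rate,*

$$
\int_0^\infty\Gamma(t,\delta)\,dt=(1+o(1))\,k^{-1/2}G(\sqrt k\,\delta).
$$

By (10), $\Gamma$ is non-negative and non-decreasing in $|\delta|$. For fixed $\epsilon_1>0$, Poisson tail bounds show that the range $|t-1|>\epsilon_1$ contributes $O(e^{-ck})$. Up to such an error, $\int_0^{\ell^p} t^{\gamma/p}\Gamma(t,t^{1/p}\delta)\,dt$ therefore lies between the two numbers

$$
(1\pm\epsilon_1)^{\gamma/p}\int_0^\infty\Gamma\left(t,(1\pm\epsilon_1)^{1/p}\delta\right)dt .
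$$

Apply Lemma 2, recall that $G(ax)/G(x)$ lies between $a$ and $a^2$, and let $\epsilon_1\downarrow0$. Together with $W^\cup=2W^a-W^\cap$, this shows that (11) equals

$$
M(\gamma/p)\pm(1+o(1))\,\zeta\,g_\omega(f^{-1/p}s'u)+\tilde O(\rho^2),
$$

uniformly on $\Omega$. The sign is plus for the union graph and minus for the mutual graph. In this range of $k$ we have $M(\gamma/p)\to1$ and $\tilde O(h^2)=o(\zeta)$. So (6), (7) and Lemma 1 give

$$
\mathbf L=c_n\{\mathbf I\pm\zeta\mathbf A[g_\omega]+o_P(\zeta)\},\qquad\mathbf D=M(0)\{\mathbf I\pm\zeta\mathbf B[g_\omega]+o_P(\zeta)\},
$$

which proves Theorem 2. ∎

## 4 Practicalities

### 4.1 Whitening and Normalisation

Suppose the data have covariance $\Sigma$ and are only centred. The leading terms of the same calculation make $\mathbf L$ asymptotically proportional to $\mathbf I$, and $\mathbf D$ to $\Sigma$. LPP then reduces to Principal Components Analysis, so whitening isolates what the graph adds to the covariance.

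The matrix $\mathbf K$ comes only from the degree weights in $\mathbf D$. It disappears if $\mathbf D$ is replaced by the sample covariance, which is the normalisation used by Hofmeyr (2026). For $k=n^{o(1)}$, the mutual graph then targets the leading eigenvectors of $\mathbf J_{4/p}$, and the other two graphs target its trailing eigenvectors.

### 4.2 Estimating the DIM from Mutual Neighbours

Taking $\gamma=-2$ in (8) gives $\theta=0$, and hence the DIM of $f$ itself.

**Corollary 1.** *Under the conditions of Theorem 1, with $x_i$ the whitened points,*

$$
\frac1{nk}\sum_{i\ne j}W_{ij}\frac{(x_i-x_j)(x_i-x_j)'}{\|x_i-x_j\|^4}=c_n\mathbf I+\frac{2\kappa(0)}{p(p+2)}\,I(f)+o_P(1).
$$

*The number $\kappa(0)$ does not depend on $f$. It is at most $-c$ for the mutual graph, zero for the averaged graph, and at least $c$ for the union graph.*

The most compact directions of this weighted mutual graph thus estimate the leading eigenvectors of $I(f)$, even when $k=1$. Hofmeyr's weights also have degree $-4$. The zero for the averaged graph indicates why he needs *pairs* of neighbours: at this weighting, the differences between points and their own neighbours carry no information term.

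## 5 Clustering

Let $\mu_1,\dots,\mu_q$ be distinct points whose affine span has dimension $d$, where $1\le d<p$. Suppose the data come from $q^{-1}\sum_jN(\mu_j,\sigma^2\mathbf I)$, or from an invertible affine image of it. In suitable whitened coordinates $X=(S,Z)$, where $S\in\mathbb R^d$, and $Z\sim N(0,\mathbf I_{p-d})$ is independent of $S$ and the cluster label. We call the two coordinate subspaces the *cluster* and *noise* subspaces.

**Theorem 3.** *Let $p>4$. There is $\sigma_0>0$, depending only on $p$ and the means, such that the following hold for every $\sigma<\sigma_0$, every $\varepsilon>0$ and every sequence $1\le k\le n^{1-\varepsilon}$.*

1. *For the union graph, the span of the first $p-d$ LPP directions converges in probability to the noise subspace. The same is true for the averaged graph if $k=n^{o(1)}$.*
2. *For the mutual graph, the span of the first $d$ LPP directions converges in probability to the cluster subspace.*

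*Proof.* The law of $X$ is invariant under orthogonal maps of $Z$. So $\mathbf A[g]=\operatorname{diag}(\mathbf A_S,A_Z\mathbf I)$ and $\mathbf B[g]=\operatorname{diag}(\mathbf B_S,B_Z\mathbf I)$. We claim that, for small $\sigma$ and every $g=g_\omega$ with $\omega\in[0,\infty]$,

$$
\mathbf A_S\succ A_Z\mathbf I\qquad\text{and}\qquad\mathbf B_S\prec B_Z\mathbf I. \tag{12}
$$

Regard the means as centred points of $\mathbb R^d$ with covariance $\Sigma_\mu$. Then $S=(\sigma^2\mathbf I+\Sigma_\mu)^{-1/2}Y$, where $Y$ is the mixture in $\mathbb R^d$. On the Voronoi cell of $\mu_j$, put

$$
\xi_l=(y-\mu_l)/\sigma,\qquad\xi=\xi_j,\qquad\pi_l=e^{-(\|\xi_l\|^2-\|\xi\|^2)/2}\le1 .
$$

Up to a factor independent of $j$, the density on this cell is $\varphi\sum_l\pi_l$, where $\varphi=\varphi(\xi,z)$ is the standard Gaussian density on $\mathbb R^p$. Moreover

$$
\sigma s=-\left((\sigma^2\mathbf I+\Sigma_\mu)^{1/2}\,\frac{\sum_l\pi_l\xi_l}{\sum_l\pi_l},\ \sigma z\right).
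$$

We have $1\le\sum_l\pi_l\le q$ and $\pi_l\|\xi_l\|\le\|\xi\|+1$. As $\sigma\to0$ with $(\xi,z)$ fixed, the cell expands to the whole space, and

$$
\sum_l\pi_l\to1,\qquad-\sigma s\to\bar s:=(\Sigma_\mu^{1/2}\xi,0),\qquad S\to\Sigma_\mu^{-1/2}\mu_j .
$$

Suppose (12) fails along a sequence of pairs $(\sigma,\omega)$ with $\sigma\to0$. For $a>0$ we have $g_\omega(ax)=g_\omega(a)g_{a\omega}(x)$, so scalar factors in the argument of $g$ can be absorbed into $\omega$. Pass to a subsequence on which the resulting index converges in $[0,\infty]$, and call the limiting function $g$. The rescaled integrands are dominated by $\varphi^{1-4/p}$ times a polynomial. Up to positive scalar factors, $\mathbf A$ and $\mathbf B$ therefore converge to

$$
E\left[\varphi^{-2/p}\,uu'\,g(\varphi^{-1/p}\bar s'u)\right]\qquad\text{and}\qquad E\left[\operatorname{diag}(\mathbf I_d,zz')\,g(\varphi^{-1/p}\bar s'u)\right],
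$$

where $(\xi,z)$ is standard Gaussian and $u$ is an independent uniform direction.

For any $v\ne0$, the matrix $E_u[uu'g(v'u)]$ is a multiple of $\mathbf I$ plus

$$
\tfrac12E_u\left[(u_1^2-u_2^2)\left\{g(\|v\|u_1)-g(\|v\|u_2)\right\}\right]\frac{vv'}{\|v\|^2}.
$$

The coefficient is positive, because $g(x)$ is strictly increasing in $|x|$. The vector $\bar s$ has full support in the cluster subspace and no noise component, so the first limit satisfies the first inequality of (12). Next, $\varphi^{-1/p}$ is strictly increasing in $|z_1|$. Chebyshev's association inequality, applied conditionally on the other variables, gives $E[z_1^2g]>E[g]$. So the second limit satisfies the second inequality. Both inequalities are strict, which is a contradiction and proves the claim.

Now fix $\sigma<\sigma_0$. By continuity on $[0,\infty]$, the gaps in (12) are bounded below uniformly in $\omega$. The case $\omega=0$ gives the same orderings for $\mathbf J_{4/p}$ and $\mathbf K$.

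It suffices to treat subsequences along which $\log k/\log n$ converges. Apply Theorem 1 if the limit is zero, and Theorem 2 otherwise. For the union graph, and for the averaged graph in the first case, every cluster eigenvalue of the deterministic part of $\mathbf R/c_n$ exceeds its noise eigenvalue by at least $ch^2$ or $c\zeta$ respectively. For the mutual graph the order is reversed. The remainder is of smaller order than this gap, so the spectral subspaces converge (Davis and Kahan, 1970). Since $\mathbf D/M(0)\to\mathbf I$ in probability, so do the spans of the LPP directions. ∎

On such data, standard LPP with at most $p-d$ retained directions asymptotically returns white noise. For two clusters the required separation can be made explicit, and it does not depend on $p$. The proof is in the appendix.

**Proposition 1.** *Let $p>4$, $q=2$, $\|\mu_1-\mu_2\|=2a\sigma$ and $k=n^{o(1)}$. The conclusions of Theorem 3 hold for the union and mutual graphs whenever $a\ge3$, and for the averaged graph for every $a>0$.*

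## 6 Discussion and Conclusions

We have shown that local compactness can indicate either high or low information, depending on the treatment of one-way edges. The union and mutual graphs have the same first order behaviour, yet they can lead LPP to orthogonal subspaces. For whitened data the results support using the mutual graph, which requires no additional neighbour searches.

Our results concern fixed $p>4$ and $n\to\infty$, and do not cover heat kernel weights. They therefore do not conflict with good empirical performance of LPP on unwhitened or very high dimensional data, such as the digits example of Hofmeyr (2026). We have not determined the sample size at which the reversal first appears, or the behaviour for $p\le4$.

## Additional Proofs

### Proof of Lemma 1

Regularity and the variables $r,w$ refer here to the points before whitening. Call $(i,j)$ an *arrow* if $N_{ij}=1$. By (2), for $|a|\le4<p$,

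$$
E\left[r^a1\{(X_1,X_2)\text{ regular}\}\right]\le C\int f^2(\ell\rho)^{a+p}\,dw=\tilde O(h^a/m). \tag{13}
$$

Put $\epsilon=n^{-1/2}\log n$. With probability tending to one, $\|\hat\Sigma^{-1/2}-\mathbf I\|\le\epsilon$, $\|\bar X\|\le\epsilon$ and $\max_i\|X_i\|\le C\log n$. The first two steps take place on this event.

*Irregular pairs.* If $(i,j)$ is an arrow, before or after whitening, then $B_{3r/4}(X_i)$ contains fewer than $k$ other points. Suppose that $z\in\Omega$ and $r>\ell\rho(z)$, where $z$ is either $w$ or $X_i$. Then this ball contains $B_{\ell\rho(z)/4}(z)$, whose probability is at least $c\ell^pk/n$. A binomial tail bound and a union bound over pairs show that, with probability tending to one, no such arrow exists.

It follows that every arrow from a point with $mf(X_i)\ge2m^\eta$ is regular. Indeed it has $r\le\ell\rho(X_i)$, so $w\in\Omega$ by (2), and then $r\le\ell\rho(w)$.

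The remaining points make up a fraction $\tilde O_P(m^{\eta-1})$ of the sample, and each sends $k$ arrows. For $\gamma\ge0$ these arrows contribute $\tilde O_P(m^{\eta-1})$ to $T_\gamma$. For $\gamma=-2$, those with $r\ge m^{-\eta/p}$ contribute $\tilde O_P(m^{\eta-1+2\eta/p})$. The shorter ones have $f\le3m^{\eta-1}$ at both ends, so their expected contribution is

$$
\tilde O\left(m\cdot m^{2\eta-2}\int_0^{m^{-\eta/p}}r^{p-3}dr\right)=\tilde O(m^{\eta-1+2\eta/p}).
$$

All these terms are $O_P(m^{-9/10})$, and hence $O_P(h^\gamma m^{-1/2})$.

*Whitening.* On a regular pair, whitening changes $r^\gamma\Theta$ by $\tilde O(\epsilon r^\gamma)$. By (13) the total effect is $\tilde O_P(\epsilon h^\gamma)$.

To control changes in the graph, let $r_*$ be the $k$-th smallest distance from $X_i$ to the points other than $X_i$ and $X_j$. Whitening can change $N_{ij}$ only if $|r/r_*-1|\le3\epsilon$. Since $X_j$ is independent of $(X_i,r_*)$, integrating over $X_j$ first gives

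$$
E\left[r^\gamma1\{\text{regular},\ |r/r_*-1|\le3\epsilon\}\right]\le C\epsilon\int f^2(\ell\rho)^{\gamma+p}=\tilde O(\epsilon h^\gamma/m).
$$

So the changed edges also contribute $\tilde O_P(\epsilon h^\gamma)$.

*Variance.* Let $U$ be an entry of $\sum W_{ij}r^\gamma\Theta$, taken over regular pairs before whitening. Let $U^{(i)}$ be the same quantity recomputed without $X_i$. The Efron–Stein inequality gives $\operatorname{Var}U\le\sum_iE(U-U^{(i)})^2$ (Boucheron et al., 2013, Theorem 3.1).

Deleting $X_i$ removes its incoming and outgoing arrows. It also joins each point that pointed to $X_i$ to its own $(k+1)$-th neighbour. By Stone's lemma a point receives at most $Ck$ arrows (Devroye et al., 1996), so at most $Ck$ arrows change. An arrow from $j$ can change only if $i=j$ or $N_{ji}=1$, which leaves $k+1$ values of $i$. The Cauchy–Schwarz inequality and (13) now give

$$
\operatorname{Var}U=\tilde O\left(k^2n^2h^{2\gamma}/m\right).
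$$

Dividing by $(nk)^2$ completes the proof. ∎

### Proof of Lemma 2

Let $\Pi_0$ and $\Pi_\pm$ be independent Poisson processes with rates $kV_0$ and $k(V_1\pm\delta)$. Let $\tau$ be the first time at which $\Pi_0+\max(\Pi_-,\Pi_+)=k$, and put $\Delta=\Pi_+(\tau)-\Pi_-(\tau)$. Then $\int_0^\infty\chi(t,\delta)\,dt=E_\delta\tau$.

The process $\Pi_0+(\Pi_-+\Pi_+)/2$ has mean rate $k$ and equals $k-|\Delta|/2$ at time $\tau$. Wald's identity gives $E_\delta\tau=1-E_\delta|\Delta|/(2k)$. Writing $x=\sqrt k\,\delta$ and $e_k(x)=E_\delta|\Delta|/(2\sqrt k)$, we obtain

$$
\int_0^\infty\Gamma(t,\delta)\,dt=k^{-1/2}\{e_k(x)-e_k(0)\}.
$$

By the law of large numbers $\tau\to1$ in probability. Also $E_\delta\tau^2\le2$, because $\tau$ is at most the $k$-th arrival time of a process with rate at least $k$. Wald's second identity gives

$$
E_\delta(\Delta-2k\delta\tau)^2=2kV_1E_\delta\tau\le2k .
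$$

Thus $e_k(x)=|x|(1+o(1))+O(1)$. Since $G(x)=|x|+O(1)$, the lemma holds along sequences with $|x|\to\infty$.

It remains to treat bounded $x$. For fixed $x$, Anscombe's central limit theorem and the moment bounds above give $e_k(x)\to E|x+\xi_0|$. The total rate of the three processes does not depend on $\delta$, so a change of measure gives

$$
e_k(x)=\frac1{2\sqrt k}\,E_0\left[|\Delta|\left(1+\frac x{V_1\sqrt k}\right)^{\Pi_+(\tau)}\left(1-\frac x{V_1\sqrt k}\right)^{\Pi_-(\tau)}\right].
$$

This is an even polynomial in $x$. As $\Pi_+(\tau)+\Pi_-(\tau)\le2k$, the product of powers has modulus at most $Ce^{C|\Delta|/\sqrt k}$ for bounded complex $x$ and large $k$. When $\delta=0$, $|\Delta|$ is at most the maximum modulus of a simple random walk over $2k$ steps, which is sub-Gaussian on the scale $\sqrt k$.

The $e_k$ are therefore locally uniformly bounded on $\mathbb C$. By Vitali's theorem, $e_k''\to G''$ uniformly on bounded intervals. On such intervals $G(x)\ge cx^2$, and $e_k'(0)=G'(0)=0$. Hence $\{e_k(x)-e_k(0)\}/G(x)\to1$ uniformly there. ∎

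### Proof of Proposition 1

By Theorem 1 and the last paragraph of the proof of Theorem 3, it suffices to show two things. The cluster entry of $\mathbf J_{4/p}$ must exceed its noise entry for all $a>0$. The cluster entry of $\mathbf K$ must be at most its noise entry for $a\ge3$.

Let $A=1+a^2$. Then $S=Y/\sqrt A$, where $Y$ has density proportional to $e^{-y^2/2}\cosh(ay)$. The score of $S$ is $-\sqrt A\,R$, with $R=Y-a\tanh(aY)$.

Take expectations under the density proportional to $f^b$, where $0<b<1$. Put $v=1/b$ and $Q=E\operatorname{sech}^2(aY)$. Then $Z\sim N(0,v\mathbf I)$ independently of $Y$, and integration by parts gives $E[RF(Y)]=vE[F'(Y)]$. Applying this with $F(Y)$ equal to $Y$, $\tanh(aY)$, $R$ and $Y^2R$ yields

$$
E[RY]=v,\qquad EY^2=vA-e,\qquad ER^2=v(1-a^2Q),\qquad E[Y^2R^2]\le2v^2+vEY^2,
$$

where $e=a^2(v-1)(1-Q)>0$.

First take $b=1-4/p$. Up to a common factor, the cluster and noise entries of $\mathbf J_{4/p}$ are $A\,ER^2$ and $v$. By Cauchy–Schwarz, $A\,ER^2\ge Av^2/EY^2>v$, as required.

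Next take $b=1-2/p\in[3/5,1)$, so that $p(v-1)=2v$. Up to a common factor, the entries of $\mathbf K$ are

$$
K_S=E[Y^2R^2]+(p-1)v\,EY^2/A,\qquad K_Z=vA\,ER^2+(p+1)v^2 .
$$

Hence

$$
K_S-K_Z\le v^2a^2AQ-\frac{vpe}A=v^2a^2\left\{AQ-\frac{2(1-Q)}A\right\},
$$

which is non-positive if $(A^2+2)Q\le2$.

To bound $Q$, use $\cosh^bx\ge\cosh(bx)$ and Hölder's inequality in the form $\int\operatorname{sech}^{2-b}\le\pi^b2^{1-b}$. These give

$$
Q=\frac{\int e^{-by^2/2}\operatorname{sech}^{2-b}(ay)\,dy}{\int e^{-by^2/2}\cosh^b(ay)\,dy}\le\frac2a\left(\frac\pi2\right)^b\sqrt{\frac b{2\pi}}\;e^{-ba^2/2}.
$$

For $a\ge3$ the right side is decreasing in $b\in[3/5,1]$, so $Q\le0.82\,e^{-0.3a^2}/a$. Finally, $0.82(a^3+2a+3/a)e^{-0.3a^2}$ is decreasing for $a\ge3$ and is less than $1.9$ at $a=3$. So $(A^2+2)Q\le2$. ∎
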